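# The generic cost of block GPBi-CG methods with matrix-valued or longer accelerating recurrences

Claude

*Autonomous unpublished manuscript*

**Abstract**
The block GPBi-CG method multiplies the block BiCG residual by a scalar polynomial obeying a three-term recurrence. For $s$ right-hand sides it uses $2s$ matrix-vector products per iteration. We determine the cost when this polynomial obeys a $(d+1)$-term recurrence with parameters in a $q$-dimensional unital algebra of $s\times s$ matrices. The parameters are chosen by local residual minimization or are prescribed generically. We consider all implementations that form the exact residuals by linear combinations and products with the coefficient matrix. For fixed $s,d$ and generic systems of order at least $s(2K+1)$, we prove that $K$ iterations with $o(K)$ stored vectors require $(sq\max(2,d)-o(1))K$ products. An algorithm with bounded storage attains this count. Thus a scalar four-term recurrence costs $3s$ products per iteration, and a three-term recurrence with full matrix parameters costs $2s^3$. Squaring the block BiCG polynomial also costs $2s^3$. For minimizing or generic parameters, fewer than $2sqd$ stored vectors force at least quadratically many products, whereas $2sqd+1$ vectors allow linearly many.

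**Keywords** Multiple right-hand sides · Block GPBi-CG · Block CGS · Matrix-valued polynomials · Short recurrences · Lower bounds

**Mathematics Subject Classification (2010)** 65F10 · 68Q17

## 1 Introduction

Let $A\in\mathbb R^{n\times n}$ be nonsingular and let $B\in\mathbb R^{n\times s}$. We are concerned with product-type methods for

$$AX=B. \tag{1.1}$$

Such a method multiplies the residual polynomial of BiCG, or of block BiCG (Bl-BiCG) [9], by an accelerating polynomial.

For $s=1$, this polynomial is the BiCG polynomial itself in CGS [11]. It obeys a two-term recurrence in BiCGSTAB [13] and a three-term recurrence in GPBi-CG [15]. The methods of [1, 10] raise its degree by several units per cycle; see [7] for a survey of product methods. For $s>1$, El Guennouni, Jbilou and Sadok [4] derived Bl-BiCGSTAB, and Taherian and Toutounian [12] derived Bl-GPBiCG. Both use scalar accelerating polynomials and $2s$ products with $A$ per iteration. Yeung and Boley [14] gave a transpose-free Lanczos process for several starting vectors.

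The residual bounds in [12, Section 4] compare Bl-GPBiCG with *matrix-valued* polynomials applied to the Bl-BiCG residual, although the algorithm uses only scalar ones. Moreover, [12, Table 1] shows that passing from two terms to three costs no additional products. This raises a question. Can the local minimization also run over matrix parameters, or over a fourth term, at the same cost? If not, what is the least possible cost?

We answer this for generic problems in exact arithmetic, among implementations that build the residuals from linear combinations and products with $A$. Let the recurrence have $d+1$ terms and parameters in a unital matrix algebra of dimension $q$. Suppose that the storage exceeds an explicit constant but is small compared with the number of iterations. Then the optimal number of products per iteration is asymptotically

$$s\,q\,\max(2,d).$$

In this family, therefore, only Bl-BiCGSTAB and Bl-GPBiCG cost $2s$. We also find, to within one vector, the least storage that permits a bounded average cost per iteration.

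We know of no earlier lower bound for product-type methods beyond the $2s$ products forced by the degree. The Faber–Manteuffel theorem [5] concerns short recurrences for optimal methods. The recent bounds in [2, 3] count the products needed to reach a given accuracy, with no limit on storage. We borrow the use of subalgebras as coefficient sets from Frommer, Lund and Szyld [6], and the table of product vectors from Gutknecht [7]. Cutting a computation into segments is a standard device in lower bounds with limited memory [8].

Section 2 defines the family of methods. Section 3 gives an algorithm for it and counts its cost. The lower bounds are proved in Section 4 and illustrated in Section 5, and Section 6 concludes.

We write $I$ for the $s\times s$ identity matrix, $e_i$ for its columns, and $\otimes$ for the Kronecker product. We put $\bar d=\max(2,d)$. A statement holds for *generic* data if it holds outside the zero set of a nonzero polynomial in the data, and hence almost everywhere.

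## 2 Matrix-valued polynomials and block product-type methods

### 2.1 Block BiCG polynomials

Let $R_0=B-AX_0$ and let $\tilde R_0\in\mathbb R^{n\times s}$ be the shadow residual. For $\mathcal X(t)=\sum_i t^i\Omega_i$ with $s\times s$ coefficients, we follow [4, 12] and write

$$\mathcal X(A)\circ R_0=\sum_iA^iR_0\Omega_i,\qquad \mathcal C(\mathcal X)=\tilde R_0^T(\mathcal X(A)\circ R_0).$$

The Bl-BiCG polynomials are given by $\mathcal R_0=\mathcal P_0=I$ and

$$\mathcal R_{k+1}=\mathcal R_k-t\mathcal P_k\alpha_k,\qquad \mathcal P_{k+1}=\mathcal R_{k+1}+\mathcal P_k\beta_k, \tag{2.1}$$

where

$$D_k=\mathcal C(t^k\mathcal R_k),\quad E_k=\mathcal C(t^{k+1}\mathcal P_k),\quad \alpha_k=E_k^{-1}D_k,\quad \beta_k=-E_k^{-1}D_{k+1}. \tag{2.2}$$

There is no breakdown as long as the $D_k$ and $E_k$ are nonsingular. Induction on $k$ gives the usual orthogonality relations

$$\mathcal C(t^i\mathcal R_k)=\mathcal C(t^{i+1}\mathcal P_k)=0,\qquad 0\le i<k. \tag{2.3}$$

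### 2.2 Accelerating polynomials

Fix $d\ge1$ and a subalgebra $\mathbb S\subseteq\mathbb R^{s\times s}$ of dimension $q$ that contains $I$. The main cases are the scalar matrices ($q=1$), the diagonal matrices ($q=s$) and all matrices ($q=s^2$). Put $\mathcal H_j=I$ for $j\le0$ and

$$\mathcal H_{k+1}=\mathcal H_k-t\mathcal H_k\zeta_k+\sum_{i=1}^{d-1}(\mathcal H_k-\mathcal H_{k-i})\eta_{k,i},\qquad \zeta_k,\eta_{k,i}\in\mathbb S. \tag{2.4}$$

Terms with $i>k$ are always omitted. The residuals of the method are

$$R_k=(\mathcal R_k\mathcal H_k)(A)\circ R_0=\mathcal H_k(A)\circ R_k^{Bl\text{-}BiCG}.$$

With $T_i=(\mathcal R_{k+1}\mathcal H_{k-i})(A)\circ R_0$, we have

$$R_{k+1}=T_0-AT_0\zeta_k+\sum_{i=1}^{d-1}(T_0-T_i)\eta_{k,i}. \tag{2.5}$$

We consider three rules for the parameters.

- **(M)** They minimize the Frobenius norm of (2.5) over $\mathbb S$.
- **(P)** They are prescribed in advance.
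- **(S)** They give the squared method $\mathcal H_k=\mathcal R_k$, a block form of CGS. By (2.1), this is the case $d=2$, $\mathbb S=\mathbb R^{s\times s}$, $\zeta_k=\alpha_k$, $\eta_{k,1}=\alpha_{k-1}^{-1}\beta_{k-1}\alpha_k$.

For $q=1$, rule (M) gives Bl-BiCGSTAB when $d=1$ and Bl-GPBiCG when $d=2$.

The *data* are $(A,R_0,\tilde R_0)$, together with the parameters under rule (P). All results also hold if we impose $\tilde R_0=R_0$ and remove $\tilde R_0$ from the data.

## 3 The extended block GPBi-CG algorithm

The derivation in [12] uses $\mathcal P_k\alpha_k\mathcal H_k=\mathcal P_k\mathcal H_k\alpha_k$, which fails for matrix-valued $\mathcal H_k$. We restore commutativity by carrying the coordinates of $\mathcal H_k$ separately.

Fix a basis $S_1=I,S_2,\dots,S_q$ of $\mathbb S$, and let $\mathbf S$ be the $sq\times s$ matrix obtained by stacking it. For $Z\in\mathbb S$, define the $q\times q$ matrix $\lambda(Z)$ by $S_aZ=\sum_b\lambda(Z)_{ab}S_b$. Put

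$$\hat Z=\lambda(Z)\otimes I,\qquad \check\alpha=I_q\otimes\alpha .$$

For $\mathcal H=\sum_af_a(t)S_a$ and $Y=\mathcal X(A)\circ R_0$, define the $n\times sq$ matrix

$$[\mathcal X,\mathcal H]=[f_1(A)Y,\dots,f_q(A)Y].$$

This expression is bilinear, and multiplying either argument by $t$ multiplies it by $A$. Furthermore,

$$[\mathcal X\alpha,\mathcal H]=[\mathcal X,\mathcal H]\check\alpha,\qquad [\mathcal X,\mathcal HZ]=[\mathcal X,\mathcal H]\hat Z,\qquad [\mathcal X,\mathcal H]\mathbf S=(\mathcal X\mathcal H)(A)\circ R_0. \tag{3.1}$$

**Algorithm 1** Extended Bl-GPBiCG. The index $i$ runs over $0,\dots,d-1$.

1. Set $\mathbf R^{(i)}=\mathbf P^{(i)}=[R_0,0,\dots,0]$
2. **for** $k=0,1,2,\dots$
3. $\quad\mathbf Q^{(i)}=A\mathbf P^{(i)}$ for $i\ne1$; if $d\ge2$, set $\mathbf Q^{(1)}=\mathbf W$ (or $\mathbf Q^{(1)}=\mathbf Q^{(0)}$ if $k=0$)
4. $\quad$Solve $(\tilde R_0^T\mathbf Q^{(0)})\check\alpha_k=\tilde R_0^T\mathbf R^{(0)}$ for $\alpha_k$
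5. $\quad\mathbf R^{(i)}\leftarrow\mathbf R^{(i)}-\mathbf Q^{(i)}\check\alpha_k$
6. $\quad\mathbf T=A\mathbf R^{(0)}$
7. $\quad$Solve $(\tilde R_0^T\mathbf Q^{(0)})\check\beta_k=-\tilde R_0^T\mathbf T$ for $\beta_k$
8. $\quad\mathbf P^{(i)}\leftarrow\mathbf R^{(i)}+\mathbf P^{(i)}\check\beta_k$ and $\mathbf W=\mathbf T+\mathbf Q^{(0)}\check\beta_k$
9. $\quad$Choose $\zeta_k,\eta_{k,i}$, using $T_i=\mathbf R^{(i)}\mathbf S$ and $AT_0=\mathbf T\mathbf S$
10. $\quad\mathbf R'=\mathbf R^{(0)}-\mathbf T\hat\zeta_k+\sum_{i\ge1}(\mathbf R^{(0)}-\mathbf R^{(i)})\hat\eta_{k,i}$
11. $\quad\mathbf P'=\mathbf P^{(0)}-\mathbf W\hat\zeta_k+\sum_{i\ge1}(\mathbf P^{(0)}-\mathbf P^{(i)})\hat\eta_{k,i}$
12. $\quad(\mathbf R^{(0)},\dots,\mathbf R^{(d-1)})\leftarrow(\mathbf R',\mathbf R^{(0)},\dots,\mathbf R^{(d-2)})$, and likewise for $\mathbf P$
13. $\quad R_{k+1}=\mathbf R^{(0)}\mathbf S$
14. **end**

The iterates need no further products. One writes $\mathbf R^{(i)}=[B,0,\dots,0]-A\mathbf X^{(i)}$ and reads off the updates of $\mathbf X^{(i)}$ from lines 5 and 10.

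To compare this algorithm with all other implementations, we use the following model. An integer $\ell\ge1$ is fixed from now on.

**Definition 1** A *computation with storage $m$ and $N$ products* is a sequence of subspaces $V_0=\operatorname{range}R_0,V_1,\dots,V_N$ of $\mathbb R^n$, each of dimension at most $m$, such that

$$V_{\tau+1}\subseteq V_\tau+\operatorname{span}\{Av_\tau\}\quad\text{for some }v_\tau\in V_\tau .$$

It *performs $K$ iterations* if there are times $\tau_\ell\le\tau_{2\ell}\le\cdots$ with $\operatorname{range}R_j\subseteq V_{\tau_j}$ for every positive multiple $j\le K$ of $\ell$. We denote the least such $N$ by $N(K,m)$, with $N(K,m)=\infty$ if there is none.

Here $V_\tau$ is the span of the stored vectors. Linear combinations are free, and so are all scalars, however they are obtained. In particular, inner products and shadow recurrences with $A^T$ are not charged. A product that is consumed at once takes no storage. The case $\ell>1$ covers implementations that skip intermediate residuals.

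**Proposition 1** *Suppose that the first $K$ iterations are defined, with no breakdown and with nonsingular $\zeta_k$. Then:*

1. $N(K,m)\le sq\bar d\,K$ *if* $m\ge(3d+1)sq$.
2. $N(K,m)\le sq(d+2)K$ *if* $m\ge2sqd+1$, *and also if* $m=2sqd$ *and* $d\ge2$.

*Proof* We claim that iteration $k$ of Algorithm 1 starts with

$$\mathbf R^{(i)}=[\mathcal R_k,\mathcal H_{k-i}],\qquad \mathbf P^{(i)}=[\mathcal P_k,\mathcal H_{k-i}],$$

and, for $k\geq1$, with $\mathbf W=A[\mathcal P_k,\mathcal H_{k-1}]$. This holds for $k=0$. Assume it for $k$, and let $l\neq0$ be the row of coordinates of the coefficient of $t^k$ in $\mathcal H_k$. By (2.3), the matrices in lines 4 and 7 are

$$\tilde R_0^T\mathbf Q^{(0)}=l\otimes E_k,\qquad \tilde R_0^T\mathbf R^{(0)}=l\otimes D_k,\qquad \tilde R_0^T\mathbf T=l\otimes D_{k+1}.$$

These lines therefore produce the coefficients (2.2). The claim for $k+1$ now follows from (2.1), (2.4) and (3.1).

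Lines 3 and 6 use $sq\bar d$ products. Every vector formed in the iteration lies in the span of the $3d+1$ blocks $\mathbf R^{(i)},\mathbf P^{(i)},\mathbf Q^{(i)},\mathbf T$. This proves the first bound.

For the second, recall that scalars are free, and store only the $\mathbf R^{(i)}$ and $\mathbf P^{(i)}$. Carry out line 5 by subtracting the columns of $A(\mathbf P^{(i)}\check\alpha_k)$ one at a time. This takes $sqd$ products.

If $d\ge2$, overwrite $\mathbf R^{(d-1)}$ with the terms of line 10 that do not contain $\mathbf T$. Then subtract the columns of $A(\mathbf R^{(0)}\hat\zeta_k)$ one at a time. If $d=1$, change basis so that $\hat\zeta_k$ is in real Schur form, and overwrite the columns from last to first. One spare vector suffices for the $2\times2$ diagonal blocks. Line 11 is treated in the same way, and the two lines take $2sq$ products. □

Table 1 lists the main cases. The next section shows that the product counts are asymptotically optimal for generic data.

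**Table 1** Products per iteration of Algorithm 1, and the storage threshold of Theorem 2

| Accelerating polynomial | Mat-Vec with $A$ | $2sqd$ |
|---|---|---|
| Scalar, two terms (Bl-BiCGSTAB) | $2s$ | $2s$ |
| Scalar, three terms (Bl-GPBiCG) | $2s$ | $4s$ |
| Scalar, $d+1\ge4$ terms | $ds$ | $2ds$ |
| Diagonal, three terms | $2s^2$ | $4s^2$ |
| Full matrices, two terms | $2s^3$ | $2s^3$ |
| Full matrices, three terms | $2s^3$ | $4s^3$ |
| Squared method | $2s^3$ | not treated |

## 4 Cost analysis of block product-type methods

We first bound the work between two residuals by the rank of a Krylov matrix. We then show that this rank may be estimated at any convenient values of the recurrence coefficients, including values at which the method would break down.

### 4.1 Reduction to a rank problem

**Lemma 1** *Consider a computation with storage $m$ that performs $K$ iterations. Let $k,L$ be positive multiples of $\ell$ with $k+L\le K$. Then, for every $g\ge0$,*

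$$\tau_{k+L}-\tau_k\ \ge\ \operatorname{rank}\,[A^iR_j]_{\,0\le i\le g,\ j=k,k+\ell,\dots,k+L}-(g+1)m .$$

*Proof* For $\tau\ge\tau_k$, put

$$U_\tau=V_{\tau_k}+\operatorname{span}\{Av_\sigma:\tau_k\le\sigma<\tau\},\qquad U_\tau^+=U_\tau+AU_\tau+\dots+A^gU_\tau .$$

By induction, $V_\tau\subseteq U_\tau$. Hence $Av_\tau,\dots,A^gv_\tau$ already lie in $U_\tau^+$, and

$$U_{\tau+1}^+=U_\tau^++\operatorname{span}\{A^{g+1}v_\tau\}.$$

It follows that $\dim U_\tau^+\le(g+1)m+\tau-\tau_k$. At $\tau=\tau_{k+L}$, this space contains all the columns in question. □

By the *coefficients* we mean $\alpha_k,\beta_k,\zeta_k,\eta_{k,i}$ under rules (M) and (P), and $\alpha_k,\beta_k$ under rule (S). The next lemma shows that they satisfy no algebraic relation, even under local minimization.

**Lemma 2** *Let $n\ge s(2K+1)$, and let $\Pi$ be a nonzero real polynomial in the coordinates of the coefficients with index $k<K$. For generic data, the first $K$ iterations are uniquely defined without breakdown, the matrix $[R_0,AR_0,\dots,A^{2K}R_0]$ has full column rank, and $\Pi\ne0$.*

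*Proof* The coefficients are obtained by solving successive linear systems, so they are rational functions of the data. It is enough to construct one example with $\tilde R_0=R_0$ in which these systems are nonsingular and the conclusions hold. We do this for rule (M). The same construction serves for (P) and (S).

Choose nonsingular $\alpha_k,\beta_k$, $k<K$, so that $\Pi$ remains a nonzero polynomial in the other variables. Then $\mathcal R_k$ and $\mathcal P_k$ have degree $k$ and nonsingular leading coefficients. We look for a functional $\mathcal C(\sum t^i\Omega_i)=\sum\Gamma_i\Omega_i$ with $\Gamma_0=I$. The equations

$$E_k=D_k\alpha_k^{-1},\qquad D_{k+1}=-E_k\beta_k$$

determine $\Gamma_{2k+1}$ and $\Gamma_{2k+2}$ in turn. With these moments, all $D_k,E_k$ are nonsingular, and (2.2) and (2.3) hold.

Let $[Q_0,\dots,Q_{2K}]$ have orthonormal columns, with blocks of size $n\times s$. We construct $n\times s$ blocks $Y_i$ such that

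$$\operatorname{range}Y_i\subseteq\operatorname{range}[Q_0,\dots,Q_i],\qquad Q_0^TY_i=\Gamma_i,\qquad \det(Q_i^TY_i)\ne0. \tag{4.1}$$

Write $\mathcal Y(\sum t^i\Omega_i)=\sum Y_i\Omega_i$, and start with $Y_0=Q_0$.

Suppose that $Y_0,\dots,Y_{2k}$ and the parameters of index less than $k$ have been chosen, with nonsingular $\zeta_j$. Put

$$Y_{2k+1}=Q_0\Gamma_{2k+1}+Q_{2k+1},\qquad T_i=\mathcal Y(\mathcal R_{k+1}\mathcal H_{k-i}),\quad 0\le i\le\min(k,d-1).$$

The polynomials defining the $T_i$ have distinct degrees and nonsingular leading coefficients. Hence the columns of all the $T_i$ are linearly independent. By (2.3), they are orthogonal to $Q_0$. Choose a block $U$ with columns in their span such that $T_i^TU=I$ for all $i$. Then choose $\varepsilon>0$ such that $\varepsilon I-\varepsilon^2U^TU$ is positive definite.

By (2.3) and (2.4),

$$F:=\mathcal C(\mathcal R_{k+1}\mathcal H_{k+1})=-\mathcal C(t\mathcal R_{k+1}\mathcal H_k)\zeta_k .$$

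For all small $\zeta_k$, we can therefore write

$$\varepsilon I-\varepsilon^2U^TU-F^TF=\Delta^T\Delta$$

with $\Delta$ nonsingular. A nonzero polynomial cannot vanish on an open set. So we may fix such a $\zeta_k$, nonsingular, together with the $\eta_{k,i}$, in such a way that $\Pi$ remains nonzero in the remaining variables. Define $Y_{2k+2}$ by

$$\mathcal Y(\mathcal R_{k+1}\mathcal H_{k+1})=R:=Q_0F+\varepsilon U+Q_{2k+2}\Delta .$$

The leading coefficient of $\mathcal R_{k+1}\mathcal H_{k+1}$ is nonsingular, so this determines $Y_{2k+2}$, and (4.1) holds.

By construction, $R^TR=\varepsilon I=R^TT_i$ for all $i$. Put $T'=\mathcal Y(t\mathcal R_{k+1}\mathcal H_k)$ and multiply

$$R=T_0-T'\zeta_k+\sum_{i\geq1}(T_0-T_i)\eta_{k,i}$$

on the left by $R^T$. This gives $R^TT'=0$. Thus $R$ is orthogonal to $T'$ and to the $T_0-T_i$, $i\ge1$, whose columns are jointly independent. The chosen parameters are therefore the unique solution of the least squares problem.

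Finally, $[Y_0,\dots,Y_{2K}]$ has full column rank by (4.1). Take $R_0=\tilde R_0=Q_0$ and any $A$ with $AY_i=Y_{i+1}$ for $i<2K$. □

Now regard the coefficients in (2.1) and (2.4) as independent complex variables, with $\zeta_j,\eta_{j,i}$ in the complexification of $\mathbb S$. Under rule (S), we use only (2.1) and put $\mathcal H_j=\mathcal R_j$. Let $\mathcal U(k,L,g)\subseteq\mathbb C[t]^s$ be the span of the columns of

$$t^i\mathcal R_j\mathcal H_j,\qquad 0\le i\le g,\quad j=k,k+\ell,\dots,k+L .$$

Let $\operatorname{rk}(k,L,g)$ be its largest dimension over all values of the coefficients.

This dimension is attained wherever a certain minor is nonzero, and that minor is a real polynomial in the coefficients. Apply Lemma 2 to the product of the $\det\zeta_j$ and of these minors, over the finitely many triples with $2(k+L)+g\le2K$. Since the Krylov matrix has full rank, independent vector polynomials of degree at most $2K$ give independent vectors. For generic data, Lemma 1 therefore yields

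$$\tau_{k+L}-\tau_k\ge\operatorname{rk}(k,L,g)-(g+1)m\qquad\text{whenever }2(k+L)+g\le2K. \tag{4.2}$$

### 4.2 A special accelerating sequence

Put $x=1-t$. Define scalar polynomials by $h_j=1$ for $j\le0$ and

$$h_{j+1}=h_{j-d+1}-th_j,\qquad j\geq 0. \tag{4.3}$$

**Lemma 3**

1. *If $\nu\ge d(e+1)$, the polynomials $t^ih_{\nu-r}$ with $0\le i\le e$ and $0\le r<d$ are linearly independent.*
2. *Let $p\geq1$ and $g=p\bar d$. Let $L$ be a positive multiple of $p$, let $\nu\ge d(L+g)$, and put $u_r=x^rh_{\nu+r}$ for $0\le r<L$. Then*
$$\mathcal E=\operatorname{span}\{t^iu_r:0\le i\le g,\ 0\le r<L\}$$
*has dimension at most $\bar dL+dg$. For each residue class modulo $p$, the $\bar dL$ polynomials $t^iu_r$ with $0\le i<g$ and $r$ in that class are linearly independent.*

*Proof* Since $\deg h_j=j$ for $j\geq0$, the linear map $\Lambda:\mathbb C[z]\to\mathbb C[t]$ with $\Lambda(z^j)=h_j$ is bijective. Put $\theta=z^{1-d}-z$. By (4.3) and induction on $\deg f$,

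$$f(t)h_j=\Lambda(f(\theta)z^j)\qquad\text{if }j\ge(d-1)\deg f. \tag{4.4}$$

We use the standard fact that $[\mathbb C(z):\mathbb C(\psi)]$ equals the degree of the nonconstant rational function $\psi$.

The function $\theta=(1-z^d)/z^{d-1}$ has degree $d$. Hence $1,z^{-1},\dots,z^{1-d}$ are independent over $\mathbb C(\theta)$. Together with (4.4), this proves the first assertion.

For the second, (4.4) gives

$$t^iu_r=\Lambda(z^\nu\theta^iw^r),\qquad w=z(1-\theta)=z^2+z-z^{2-d}.$$

All exponents of $z$ in $\theta^iw^r$ lie between $-(d-1)g-(\bar d-2)(L-1)$ and $g+2(L-1)$. This gives the bound on $\dim\mathcal E$.

The function $w$ has degree $\bar d$, so $[\mathbb C(z):\mathbb C(w^p)]=g$. The field $\mathbb C(w^p,\theta)$ contains $z^p=w^p/(1-\theta)^p$. The extension $\mathbb C(z)/\mathbb C(z^p)$ is Galois, with automorphisms $z\mapsto\omega z$, $\omega^p=1$. Only the identity fixes $\theta$, as the coefficient of $z$ shows. Hence $\mathbb C(w^p,\theta)=\mathbb C(z)$, and $1,\theta,\dots,\theta^{g-1}$ are independent over $\mathbb C(w^p)$. The last assertion follows. □

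The next lemma supplies the factor $q$ in the lower bounds.

**Lemma 4** *Let $M,\nu\ge1$ and $k\ge2q^2M+\nu+d$. There are complex parameters in (2.4) such that*

$$\mathcal H_{k+r}=h_{\nu+r}\Phi\qquad\text{for all }r\ge-\nu .$$

*Here $\Phi=\sum_a\phi_a(t)S_a$ has degree at most $2q^2M$, satisfies $\Phi(0)=I$, and has the property*

$$\sum_a f_a\phi_a=0\ \text{ with all }\deg f_a<M\quad\Longrightarrow\quad f_1=\dots=f_q=0. \tag{4.5}$$

*Proof* Put $n_a=(q+a)M$ for $1\le a\le q$. The map $Z\mapsto Z^{n_a}$ on $\mathbb S$ has an invertible derivative at $I$, so its image contains a neighborhood of $I$. We can thus choose $Z_a\in\mathbb S$ such that the $Z_a^{n_a}$ form a basis of $\mathbb S$. Define

$$\Phi=\prod_{a=1}^q(I-t^{n_a}Z_a^{n_a})=\prod_{a=1}^q\ \prod_{\omega^{n_a}=1}(I-t\omega Z_a).$$

There are at most $2q^2M$ linear factors. A sum of two or more of the $n_a$ exceeds every $n_a$, so the coefficient of $t^{n_a}$ in $\Phi$ is $-Z_a^{n_a}$. Hence the $\phi_a$ are linearly independent. They are polynomials in $t^M$, and sorting exponents modulo $M$ gives (4.5).

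For $j<k-\nu$, take $\eta_{j,i}=0$. Let $\zeta_j$ run through the matrices $\omega Z_a$ in order, and then be zero. This gives $\mathcal H_{k-\nu-i}=\Phi$ for $0\le i<d$. For $j\ge k-\nu$, take $\zeta_j=I$ and, if $d\ge2$, $\eta_{j,d-1}=-I$, with all other $\eta_{j,i}$ zero. Then (2.4) becomes (4.3). □

### 4.3 Bounds for the number of products

**Lemma 5** *Let $p=2\ell s^2$ and $g=p\bar d$. There is a positive integer $c_1$, depending only on $s,d,\ell$, such that under each of the three rules*

$$\operatorname{rk}(k,L,g)\ge sq\bar d\,L-c_1$$

*whenever $k$ and $L$ are positive multiples of $p$ with $k\ge c_1L$.*

*Proof* First consider rules (M) and (P). Put $\nu=d(L+g)$ and $M=\nu+2L+g$. For $c_1$ large enough, Lemma 4 applies, and we use its parameters.

Let $J_0=0$, and let $J_1,\dots,J_{s^2-1}$ be the matrices $e_ie_j^T$ with $i\ne j$ and $(e_1+e_i)(e_1-e_i)^T$ with $i>1$. Then $J_b^2=0$, and $I,J_1,\dots,J_{s^2-1}$ form a basis of the $s\times s$ matrices. Put $G_b=xI-tJ_b$, so that

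$$G_b(xI+tJ_b)=x^2I. \tag{4.6}$$

Take all $\beta_j=0$, so that $\mathcal R_{j+1}=\mathcal R_j(I-t\alpha_j)$. For $0\le b<s^2$, say that $r\in\{0,\dots,L-1\}$ has *type $b$* if $r\equiv2\ell b\pmod p$. For each $r$ of type $b$, set

$$\alpha_{k+r-1}=I+J_b,\qquad \alpha_{k+r}=I-J_b. \tag{4.7}$$

These pairs of indices are disjoint. Set all other $\alpha_j=I$. By (4.6), for $r$ of type $b$ we have $\mathcal R_{k+r}=x^{k+r-1}G_b$, and hence

$$\mathcal R_{k+r}\mathcal H_{k+r}=x^{k-1}\,u_rG_b\Phi .$$

Let $\mathcal F_b$ be the span of the $t^iu_r$ with $0\le i<g$ and $r$ of type $b$. Let $\mathcal V$ be the span of the columns of $fG_b\Phi$, over all $b$ and all $f\in\mathcal F_b$. Then $x^{k-1}\mathcal V\subseteq\mathcal U(k,L,g)$, so it suffices to estimate $\dim\mathcal V$.

By Lemma 3, $x\mathcal F_b$ and $t\mathcal F_b$ are subspaces of $\mathcal E$ of dimension $\bar dL$ and codimension at most $dg$. Therefore

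$$\mathcal F=\bigcap_b(x\mathcal F_b\cap t\mathcal F_b)\quad\text{satisfies}\quad \dim\mathcal F\ge\bar dL-2s^2dg .$$

For $f\in\mathcal F$, the space $\mathcal V$ contains the columns of

$$(f/x)\,G_0\Phi=f\Phi\qquad\text{and}\qquad (f/t)(G_0-G_b)\Phi=fJ_b\Phi .$$

It thus contains the columns of $f\Omega\Phi$ for every $s\times s$ matrix $\Omega$. The entries of $\Phi$ span the same space as $\phi_1,\dots,\phi_q$. Taking $\Omega=e_ie_j^T$, we find that $f\phi_ae_i\in\mathcal V$ for all $a$ and $i$. The elements of $\mathcal E$ have degree less than $M$, so (4.5) gives

$$\dim\mathcal V\ge sq\dim\mathcal F\ge sq\bar dL-2s^3qdg .$$

For rule (S), we have $q=s^2$ and $\bar d=2$. Use the objects above for $d=1$ and $\mathbb S=\mathbb R^{s\times s}$, so that $h_j=x^j$. Take $\beta_j=0$, and let $\alpha_j$ be the $\zeta_j$ of Lemma 4, except at the pairs (4.7). For $r$ of type $b$, we now have $\mathcal R_{k+r}=x^{\nu+r-1}\Phi G_b$. By (4.6),

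$$\mathcal R_{k+r}^2\,(xI+tJ_b)=x^\nu\Phi\cdot u_rG_b\Phi .$$

The factor $xI+tJ_b$ has degree one, and $\mathcal F_b$ uses only the powers $t^i$ with $i<g$. Hence $x^\nu\Phi\,\mathcal V\subseteq\mathcal U(k,L,g)$. Multiplication by $\Phi$ is injective because $\Phi(0)=I$, so the same estimate holds. □

We can now state the main result.

**Theorem 1** *There is a constant $C$, depending only on $s,d,\ell$, with the following property. Let $n\ge s(2K+1)$, and use rule (M), (P) or (S). For generic data,*

$$N(K,m)\ \ge\ sq\max(2,d)\,K-Cm\log\frac{2K}{m}\qquad\text{for }1\le m\le K,$$

*and*

$$N(K,m)\ \le\ sq\max(2,d)\,K\qquad\text{for }m\ge(3d+1)sq .$$

*In particular, if $K\to\infty$ with $s,d,\ell$ fixed and $(3d+1)sq\le m=o(K)$, then $N(K,m)/K\to sq\max(2,d)$. Under rule (S), this limit is $2s^3$.*

*Proof* The upper bound follows from Proposition 1 and Lemma 2.

Take $p,g,c_1$ from Lemma 5. Let $K'$ be the largest multiple of $p$ not exceeding $K-g$, and put $k_0=c_1pm$. If $k_0\ge K'$, then $K=O(m)$, and the lower bound is trivial for large $C$. Otherwise, define

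$$k_{i+1}=\min\Big\{K',\ k_i+p\Big\lfloor\frac{k_i}{c_1p}\Big\rfloor\Big\}$$

until $K'$ is reached. Every step except possibly the last multiplies $k_i$ by at least $1+1/(2c_1)$. So there are $O(\log(2K/m))$ steps. By (4.2) and Lemma 5,

$$\tau_{k_{i+1}}-\tau_{k_i}\ge sq\bar d\,(k_{i+1}-k_i)-c_1-(g+1)m .$$

Summing over $i$ and using $K'-k_0=K-O(m)$ completes the proof. □

*Remark 1* The lower bound makes no use of the choice of $V_0$. It also holds if the computation delivers the iterates $X_j$ instead of the residuals. Indeed, $A^iR_j=A^iB-A^{i+1}X_j$, so Lemma 1 remains true with $m+s$ in place of $m$.

### 4.4 Bounds for the storage

Lemma 5 used many residuals and few powers of $t$. We now reverse these roles.

**Lemma 6** *Under rules (M) and (P), there are a positive multiple $p'$ of $\ell$ and a positive integer $c_2$, depending only on $s,d,\ell$, such that*

$$\operatorname{rk}(k,p',g)\ge2sqd\,(g+1)$$

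*whenever $g\ge1$ and $k\ge c_2g$ is a multiple of $\ell$.*

*Proof* Put $\nu=d(g+2)$ and $M=\nu+g+2$. Choose $c_2$ so that $k\ge(2q^2+1)M+d$.

For $j<k$, use the parameters of Lemma 4 and take $\alpha_j=\beta_j=I$. By (2.1), $\mathcal R_k=\rho I$ and $\mathcal P_k=\pi I$, where $\rho$ and $\pi$ are coprime scalar polynomials of degree $k$. By Lemma 3 and (4.5), the polynomials

$$t^ih_{\nu-r}\phi_a,\qquad 1\le i\le g+1,\quad 0\le r<d,\quad 1\le a\le q,$$

are independent. Their degrees are less than $k$, and $\rho f_1+\pi f_2=0$ has no nonzero solution with $\deg f_1,\deg f_2<k$. Hence the $2sqd(g+1)$ vector polynomials

$$\rho\,t^ih_{\nu-r}\phi_a\,e_l,\qquad \pi\,t^ih_{\nu-r}\phi_a\,e_l,\qquad 1\le l\le s, \tag{4.8}$$

are independent. We choose the remaining coefficients so that all of them lie in $\mathcal U(k,p',g)$.

For $j\ge k$, take $\zeta_j=0$ and constant scalar $\eta_{j,i}$. The characteristic polynomial of (2.4) can then be any monic polynomial of degree $d$ that vanishes at $1$. We choose $(z-1)(z-2)\cdots(z-d)$. This gives

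$$\mathcal H_{k+r}=\sum_{b=1}^db^{\,r}f_b\,\Phi\qquad(r>-d),$$

where $f_1,\dots,f_d$ is a basis of $\mathcal G=\operatorname{span}\{h_\nu,\dots,h_{\nu-d+1}\}$. By the Vandermonde determinant, the $\mathcal H_j$ at any $d$ consecutive multiples $j\geq k$ of $\ell$ span $\mathcal G\Phi$.

Two steps of (2.1) with coefficients $(\alpha,-I)$ and $(0,-I)$ map $(\mathcal R,\mathcal P)$ to $(\mathcal R-t\mathcal P\alpha,\mathcal P)$. When $\alpha=0$, the polynomial $\mathcal R$ stays fixed during both steps. One step with coefficients $(0,0)$ maps $(\mathcal R,\mathcal P)$ to $(\mathcal R,\mathcal R)$.

Using these moves, let $\mathcal R_j$ take the value $\rho I$ and then the values $\rho I-t\pi\Omega$, where $\Omega$ runs through the $s^2$ matrix units. Return to $\rho I$ and reset $\mathcal P$ to $\rho I$. Then let $\mathcal R_j$ take the values $\rho I-t\rho\Omega$. Hold each value for at least $d\ell$ steps. All this fits into $p'$ steps, for a multiple $p'$ of $\ell$ depending only on $s,d,\ell$.

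For each value $\mathcal R$ taken, $\mathcal U(k,p',g)$ contains the columns of $t^if\mathcal R\Phi$ for all $f\in\mathcal G$ and $0\le i\le g$. Taking differences, we see that it contains the columns of $t^{i+1}\pi f\Omega\Phi$ and $t^{i+1}\rho f\Omega\Phi$. It therefore contains (4.8). □

**Theorem 2** *There is a constant $C$, depending only on $s,d,\ell$, with the following property. Let $K\ge C$ and $n\ge s(2K+1)$, and use rule (M) or (P). For generic data,*

$$N(K,m)\ge K^2/C\quad\text{if }m<2sqd,\qquad N(K,m)\le sq(d+2)K\quad\text{if }m>2sqd .$$

*For $d\ge2$, the second bound also holds at $m=2sqd$.*

*Proof* The upper bounds follow from Proposition 1 and Lemma 2.

Let $m<2sqd$ and $K\ge8\max(c_2,p')$, and put $g=\lfloor K/(4c_2)\rfloor$. The interval $[K/4,K/2]$ contains at least $K/(8p')$ multiples $k$ of $p'$. Each satisfies $k\ge c_2g$ and $2(k+p')+g\le2K$. By (4.2) and Lemma 6,

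$$\tau_{k+p'}-\tau_k\ge(2sqd-m)(g+1)\ge\frac{K}{4c_2}.$$

Summing over these $k$ gives $N(K,m)\ge K^2/(32p'c_2)$. □

## 5 Examples

The following counts are consequences of the theorems for generic data; they are not measurements.

*Example 1* Take $s=8$, the largest block size in [12, Table 5]. Bl-GPBiCG uses $16$ products per iteration. With storage $o(K)$, one more scalar parameter in its minimization raises the optimal asymptotic count to $24$. A separate pair $(\zeta_k,\eta_k)$ for each right-hand side raises it to $128$. Full matrix parameters, or squaring, raise it to $1024$.

*Example 2* For Bl-GPBiCG itself, $q=1$ and $d=2$. In the model of Definition 1, $7s$ vectors allow $2s$ products per iteration, and $4s$ vectors allow $4s$ products. With $4s-1$ vectors, the total number of products grows at least like $K^2$.

*Example 3* Neither the storage restriction nor genericity can be removed from Theorem 1. With $m=s(2K+1)$, one can store $R_0,AR_0,\dots,A^{2K}R_0$, and every method in the family then costs at most $2sK$ products. Also, every algebra $\mathbb S$ contains the scalars. Prescribing scalar parameters with $\eta_{k,i}=0$ for $i\ge2$ therefore gives $2s$ products per iteration for every $q$ and $d$.

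## 6 Conclusion

For generic problems and in the model of Definition 1, we have determined the asymptotic cost of the block product-type methods (2.4). With minimizing or generic parameters and storage $(3d+1)sq\le m=o(K)$, it is $sq\max(2,d)$ products per iteration, and Algorithm 1 attains it. Bl-GPBiCG is thus the most general member of this family that costs $2s$ products. A linear total cost is impossible with fewer than $2sqd$ vectors and possible with $2sqd+1$.

These results concern exact residuals and make no claim about convergence speed or rounding errors. They leave open the classification of the special parameter rules that admit a cheaper implementation.
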